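# THE CONVEX REGRESSION PROBLEM AND ITS DUAL

Claude

*Autonomous unpublished manuscript*

### Simultaneous optimality up to a constant on doubling designs

**Abstract.** Barlow and Brunk showed that the isotonic regression solves its dual problem for all convex losses at once. The exact statement fails for convex regression. We prove that it holds for convex regression, and for monotone regression of every order $r$, after a dilation about the mean, provided that the spacings and weights of the design are doubling. The dilation factor depends only on $r$ and the doubling constant. On such designs we also treat arbitrary two-sided bounds on the $r$-fold cumulative sums: one feasible point is then optimal up to a constant dilation for all symmetric convex losses, although least squares may not be. The second result uses a criterion valid for every closed convex set and all weights. If every translate of the set has a point within a factor $c$ of optimal in both the 1-norm and the maximum norm, then every translate has a point within a dilation $12c^2$ of optimal for all symmetric convex losses. When $c=1$ no dilation is needed, and the Barlow–Brunk theorem follows.

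## 1. INTRODUCTION

Suppose that normal responses with known variances are observed at doses $s_1<\dots<s_k$, and that the vector of means is known to lie in a closed convex cone $K$. If $g_i$ is the $i$th sample mean and $w_i>0$ its precision, the maximum likelihood estimate $g^*$ solves

$$\text{Minimize } \sum_{i=1}^k (g_i-x_i)^2w_i\quad\text{subject to } x\in K. \tag{1.1}$$

Write $(x,y)=\sum x_iy_iw_i$ and $K^*=\{y:(x,y)\le0\text{ for all }x\in K\}$. When $K$ is the isotonic cone of a partial order, Barlow and Brunk (1970, Theorem 3.4) proved that $g^*$ also solves

$$\text{Minimize } \sum_{i=1}^k\Theta(y_i)w_i\quad\text{subject to } g-y\in K^* \tag{1.2}$$

for every convex $\Theta$. Problem (1.2) is the Fenchel dual of their generalized isotonic regression problem.

This invariance was extended to network flows by Veinott (1971), and to base polyhedra and generalized polymatroids by Fujishige (1980) and Tamir (1995). In exact form it goes no further. A compact convex set all of whose translates have a common minimizer for all convex losses must be a base polyhedron [Kruglyak and Setterqvist (2016); Kirisits, Scherzer and Setterqvist (2019); Schoot Uiterkamp (2022)]. The next most familiar restriction, convexity of the response, already has no common minimizer on three points (Example 6.1).

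We show that the theorem survives there with the loss of a constant only. There are three results.

**(A)** Let $K$ be the cone of vectors with nonnegative divided differences of order $r$, so that $r=2$ gives convex regression. Suppose that the spacings and weights are $\kappa$-doubling, as defined in Section 2. Let $\bar g$ be the weighted mean of $g$. Then, for every convex $\Theta$,

$$\sum\Theta\Big(\bar g+\frac{g_i^*-\bar g}{\Lambda}\Big)w_i\;\le\;\min_{g-y\in K^*}\sum\Theta(y_i)w_i\;\le\;\sum\Theta(g_i^*)w_i ,$$

where $\Lambda$ depends only on $r$ and $\kappa$ (Theorem 4.1).

**(B)** On the same designs, impose arbitrary upper and lower bounds on the $r$-fold cumulative sums of $g-y$. One feasible point is then optimal for all symmetric convex losses, up to a dilation depending only on $r$ and $\kappa$ (Theorem 5.1). This is a taut string theorem of every order.

**(C)** For any closed convex set and any weights, simultaneous near-optimality on all translates for two norms implies it for all symmetric convex losses (Theorem 3.1). For cones, the relevant constant measures how nearly the cone is closed under truncation (Theorem 3.2). The Barlow–Brunk theorem is the case in which this constant is 1.

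The constants in (A) and (B) do not depend on $k$, the data, the bounds or the loss. We do not determine their best values. Without the doubling hypothesis they can grow like $\sqrt k$ (Example 6.2).

Approximate majorization has been studied in resource allocation, with factors that grow with the size of the problem [Goel and Meyerson (2006)]. For linear subspaces, the ideas behind (C) belong to the theory of K-closed couples [Pisier (1992), Janson (1993)]. Our choice of scales in Theorem 3.1 is that of Brudnyi and Krugljak (1991). The additional difficulty for a convex set is that corrections at different scales cannot simply be added.

For interpolation conditions and Lebesgue measure, nearly minimal derivatives go back to Favard; see de Boor (1975). Shadrin (2001) bounded the orthogonal spline projection in the maximum norm. Wang and Shen (2013) and Lebair and Shen (2015) used projection bounds to study shape-constrained spline estimators. Under our hypotheses such projections can be unbounded (Example 6.3), and we do not use them. The construction for (B) is a Calderón–Zygmund truncation in the manner of Liu (1977) and Kislyakov and Kruglyak (2013), made to respect pointwise bounds. Its local step is related to the intertwining approximation of Hu, Kopotun and Yu (1997).

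Section 2 collects known facts. Sections 3, 4 and 5 prove (C), (A) and (B), respectively. Applications and examples are in Section 6.

## 2. PROPERTIES OF MAJORIZATION AND OF DIVIDED DIFFERENCES

Let $\Omega=\{1,\dots,k\}$, $w(I)=\sum_{i\in I}w_i$ and $W=w(\Omega)$. The norms $\|\cdot\|_p$ are taken with respect to $w$. For $t>0$ put

$$\|y\|_{(t)}=\min_{y=a+b}\big(\|a\|_1+t\|b\|_\infty\big)=\max\{(y,f):\|f\|_\infty\le1,\ \|f\|_1\le t\}.$$

This norm is concave and nondecreasing in $t$. It equals $t\|y\|_\infty$ for $t\le\min w_i$, and $\|y\|_1$ for $t\ge W$. Moreover

$$\|y\|_{(t)}\ge\frac{\min(t,W)}{W}\|y\|_1,\qquad \sum(|y_i|-L)_+w_i=\sup_{t>0}\big(\|y\|_{(t)}-tL\big)\quad(L\ge0). \tag{2.1}$$

See Bennett and Sharpley (1988). Convex losses may take the value $+\infty$.

**Lemma 2.1:**

(a) If $\|x\|_{(t)}\le\lambda\|y\|_{(t)}$ for all $t$, then $\sum\Theta(|x_i|/\lambda)w_i\le\sum\Theta(|y_i|)w_i$ for every nondecreasing convex $\Theta$ on $[0,\infty)$.

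(b) If $x,y$ have weighted mean zero, and $\|x_+\|_{(t)}\le\lambda\|y_+\|_{(t)}$ and $\|x_-\|_{(t)}\le\lambda\|y_-\|_{(t)}$ for all $t$, then $\sum\Theta(x_i/\lambda)w_i\le\sum\Theta(y_i)w_i$ for every convex $\Theta$.

**Proof:** By (2.1), the conclusions hold for the losses $(u-L)_+$, and in (b) also for $(-u-L)_+$, where $L\ge0$. In particular $\Theta$ is finite at all the points involved whenever the right side is finite. On these finitely many points, $\Theta$ is a nonnegative combination of such losses plus a constant in (a), or plus an affine function in (b). ||

### Monotonicity of order r

Fix $1\le r<k$ and $s_1<\dots<s_k$. Using divided differences, define

$$(Dx)_j=[s_{j+1},\dots,s_{j+r}]x-[s_j,\dots,s_{j+r-1}]x\quad(1\le j\le k-r),\qquad K_r=\{x:Dx\ge0\}.$$

The kernel of $D$ consists of the polynomials of degree less than $r$. Let

$$\pi_j(i)=\prod_{l=j+1}^{j+r-1}(s_i-s_l),\qquad h_j(i)=\pi_j(i)\,1\{i>j\}.$$

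Then $h_j\ge0$, its support is $\{j+r,\dots,k\}$, and $Dh_j$ is the $j$th unit vector [cf. Tibshirani (2020)]. We also use the standard fact that a divided difference on any $r$ design points is a convex combination of those on $r$ consecutive design points within their range.

A *block* is a finite set of consecutive integers.

**Definition:** A positive sequence is *$\kappa$-doubling* if its sum over $I'$ is at most $\kappa$ times its sum over $I$ whenever $I\subset I'$ are blocks with $|I'|\le2|I|$. The design is $\kappa$-doubling if both $(w_i)$ and $(s_{i+1}-s_i)$ are.

Examples are designs whose spacings, and whose weights, have bounded ratios, and the designs $s_i=i^a$, $w_i=i^b$ with $a>0$, $b>-1$.

In Sections 4 and 5, the symbols $\lesssim$ and $\asymp$ hide constants depending only on $r$ and $\kappa$. Iterating the definition shows that two blocks of comparable cardinality, at a distance $\lesssim$ that cardinality, have comparable weights and comparable total spacings.

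### Splines

Let the $s_i$ now be indexed by $\mathbb Z$. For a sequence $z$ put $z^{(0)}=z$ and

$$z^{(l)}_j=\frac{z^{(l-1)}_j-z^{(l-1)}_{j-1}}{s_{j+r-l}-s_j}\quad(1\le l<r),\qquad (Jz)_j=(-1)^r\big(z^{(r-1)}_j-z^{(r-1)}_{j-1}\big). \tag{2.2}$$

Summation by parts gives $\sum z_j(Dx)_j=\sum(Jz)_ix_i$ for finitely supported $z$. Call $Q$ a *polynomial sequence* if $JQ=0$. These sequences form a space of dimension $r$.

The *blossom* of a polynomial $p$ of degree less than $r$ is the symmetric multiaffine function $b$ of $r-1$ variables with $b(t,\dots,t)=p(t)$. Let $N_j$ be the B-spline with knots $s_j,\dots,s_{j+r}$, normalized so that $\sum N_j=1$. We need four classical facts [de Boor (2001); Ramshaw (1989); Rahman and Schmeisser (2002)].

**(S1)** The polynomial piece of $\sum z_jN_j$ to the left of $s_i$, minus the piece to the right, is $(Jz)_i(s_i-t)^{r-1}$.

**(S2)** $z_j=b(s_{j+1},\dots,s_{j+r-1})$, where $b$ is the blossom of any piece of $\sum z_iN_i$ within the support of $N_j$. In particular, the polynomial sequences are the coefficient sequences of polynomials.

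**(S3)** A B-spline on a subsequence of the knots is a nonnegative combination of those $N_j$ whose supports lie in its own.

**(S4)** (Grace–Walsh–Szegő) If $p$ has no zero in a closed complex disc, then $b$ does not vanish when all its arguments lie in that disc.

## 3. THE DUAL PROBLEM FOR A GENERAL CONVEX SET

The weights are arbitrary in this section.

**Definition:** A point $y^\circ$ of a set $Y\subset\mathbb R^k$ is *$\lambda$-universal* if

$$\sum\Theta(|y^\circ_i|/\lambda)w_i\le\sum\Theta(|y_i|)w_i$$

for all $y\in Y$ and all nondecreasing convex $\Theta$ on $[0,\infty)$.

Let $C$ be nonempty, closed and convex. Let $\lambda(C)$ be the least $\lambda\ge1$ such that every translate of $C$ has a $\lambda$-universal point. Let $c(C)$ be the least $c\ge1$ such that, for any points $y,y'$ of any translate, that translate contains a point $u$ with

$$\|u\|_1\le c\|y\|_1,\qquad\|u\|_\infty\le c\|y'\|_\infty. \tag{3.1}$$

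Both constants are finite and attained, by equivalence of norms and compactness.

**Theorem 3.1:** For every nonempty closed convex $C\subset\mathbb R^k$,

$$c(C)\le\lambda(C)\le12\,c(C)^2 .$$

If $c(C)=1$, then $\lambda(C)=1$, and in each translate the point of least 2-norm is 1-universal.

**Proof:** The first inequality follows by taking $\Theta(u)=u$ and $\Theta(u)=(u-\|y'\|_\infty)_+$.

For the second, write $c=c(C)$ and $q=2c+1$. Let $Y$ be a translate. We may assume that $0\notin Y$. Put

$$m(t)=\min_{y\in Y}\|y\|_{(t)},\qquad\beta=\min_{y\in Y}\|y\|_\infty.$$

The function $m$ is positive, concave and nondecreasing, and $m(t)=\beta t$ for small $t$.

Start with $t_0=W$. Given $t_j$, set $A_j=m(t_j)$ and $B_j=A_j/t_j$. If $qB_j\le\beta$, let $t_{j+1}$ be the largest $t<t_j$ with

$$m(t)\le A_j/2\quad\text{and}\quad m(t)/t\ge qB_j .$$

One of these two is then an equality. If $qB_j>\beta$, which must eventually happen, stop and put $n=j$, $t_{n+1}=A_{n+1}=0$ and $B_{n+1}=qB_n$. In either case, for $t_{j+1}<t\le t_j$,

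$$A_j\le2m(t)\qquad\text{or}\qquad tB_{j+1}\le q\,m(t). \tag{3.2}$$

For $0\le j\le n+1$ choose $a_j+b_j\in Y$ with $\|a_j\|_1\le A_j$ and $\|b_j\|_\infty\le B_j$, taking $b_0=0$. We construct vectors $R_j$ satisfying

$$a_j+R_j\in Y,\qquad\|R_j\|_\infty\le qB_j ,$$

beginning with $R_0=0$. The translate $Y-R_j-a_{j+1}$ contains $a_j-a_{j+1}$, whose 1-norm is at most $\frac32A_j$. It also contains $b_{j+1}-R_j$, whose maximum norm is at most $2B_{j+1}$. It therefore contains a point $d_j$ with

$$\|d_j\|_1\le\tfrac32cA_j,\qquad\|d_j\|_\infty\le2cB_{j+1}.$$

Then $R_{j+1}=R_j+d_j$ has the required properties.

Since $a_{n+1}=0$, the point $y^\circ=R_{n+1}$ lies in $Y$. For $t_{j+1}<t\le t_j$, write $y^\circ=R_j+d_j+\sum_{i>j}d_i$. By (3.2),

$$\|y^\circ\|_{(t)}\le tqB_j+\min\big(\tfrac32cA_j,\,2ctB_{j+1}\big)+3cA_{j+1}\le(q+2cq+3c)\,m(t)\le12c^2m(t).$$

Both ends of this inequality are constant for $t\ge W$. Lemma 2.1(a) gives the bound on $\lambda(C)$.

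Finally let $c=1$, and let $y^*$ have least 2-norm in $Y$. The cone

$$N=\{x:(x,v)\ge0\text{ for all }v\in Y-y^*\}$$

contains $y^*$. For $L\ge0$ let $T_Lx$ denote $x$ clipped to $[-L,L]$. We claim that $x\in N$ implies $T_Lx\in N$ and $x-T_Lx\in N$.

Put $S=\{i:|x_i|>L\}$ and $e=\operatorname{sgn}(x)1_S$. Fix $v\in Y-y^*$ and $\delta\ge\|v\|_\infty$. Whenever $\|u\|_\infty\le\delta$,

$$(x,u)\le\delta(x,e)+L\big(\|u\|_1-\delta w(S)\big). \tag{3.3}$$

For any $p$, the translate $Y-y^*+p$ contains $p$ and $p+v$, and each of its points $u$ satisfies $(x,p)\le(x,u)$.

First take $p=\delta e-v1_{S^c}$. Then $\|p\|_\infty\le\delta$ and $\|p+v\|_1=\delta w(S)+(e,v)$. Applying (3.1) and (3.3) gives $(T_Lx,v)\ge0$.

Next take $p=\delta e-v1_S$. Then $\|p+v\|_\infty\le\delta$ and $\|p\|_1=\delta w(S)-(e,v)$. The same argument gives $(x-T_Lx,v)\ge0$. This proves the claim.

For small $\varepsilon>0$, the vector $\varepsilon^{-1}T_\varepsilon(y^*-T_Ly^*)$ therefore lies in $N$. It is a subgradient of $\sum(|y_i|-L)_+w_i$ at $y^*$. So $y^*$ minimizes all these losses, and hence, as in Lemma 2.1, all the losses in the definition. ||

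The feasible sets in (1.2) are the translates of $-K^*$. For these, the constant has a primal description.

**Theorem 3.2:** Let $K$ be a closed convex cone. Then $c(-K^*)$ is the least $c\ge1$ such that every $x\in K$ has, for every $t>0$, a splitting

$$x=x'+x'',\qquad x',x''\in K,\qquad\|x'\|_1+t\|x''\|_\infty\le c\|x\|_{(t)} .$$

**Proof:** Suppose that the splittings exist. Let $y,y'\in g-K^*$, which we may take to be nonzero. Put $\beta=\|y'\|_\infty$ and $t=\|y\|_1/\beta$. For $x\in K$,

$$(x,g)\le(x',y')+(x'',y)\le c\beta\|x\|_{(t)} .$$

The right side is the support function of the compact set $B$ defined by (3.1). By separation $g\in B+K^*$, as required.

Conversely, let $\nu(x)$ be the minimum of $\|x'\|_1+t\|x''\|_\infty$ over splittings in $K$. This closed sublinear function is the supremum of the linear functions $(\cdot,g)$ that it dominates on $K$. For such a $g$, separation shows that $g-K^*$ contains a point of maximum norm at most 1 and a point of 1-norm at most $t$. Hence it contains $u$ with $\|u\|_\infty\le c$ and $\|u\|_1\le ct$, where $c=c(-K^*)$. Thus $(x,g)\le(x,u)\le c\|x\|_{(t)}$ for $x\in K$. ||

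**Remark:** For an isotonic cone, the splitting $x=(x-T_Lx)+T_Lx$ gives $c=1$. The point of least 2-norm in $g-K^*$ is $g^*$. Apply Theorem 3.1 to $g-\beta$ for each constant $\beta$. It shows that $g^*$ minimizes every sum $\sum|y_i-\beta|w_i$. Since $\sum y_iw_i$ is constant on the feasible set, $g^*$ solves (1.2) for every convex $\Theta$. This is the theorem of Barlow and Brunk.

## 4. THE MONOTONE REGRESSION OF ORDER r AND ITS DUAL

**Theorem 4.1:** For each $r$ and $\kappa$ there is a constant $\Lambda\ge1$ with the following property. Let the design be $\kappa$-doubling, let $g^*$ solve (1.1) with $K=K_r$, and let $\bar g=\sum g_iw_i/W$. Then $g-g^*\in K_r^*$, and

$$\sum_{i=1}^k\Theta\Big(\bar g+\frac{g^*_i-\bar g}{\Lambda}\Big)w_i\le\sum_{i=1}^k\Theta(y_i)w_i$$

for every convex $\Theta$ and every $y$ with $g-y\in K_r^*$.

**Proof:** Feasibility of $g^*$ is the usual property of projection on a cone. Write $x=g^*$, and let

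$$F=\{f\in K_r:(Df)_j=0\text{ whenever }(Dx)_j=0\}.$$

If $f\in F$, then $x\pm\varepsilon f\in K_r$ for small $\varepsilon$, so $(g-x,f)=0$. Consequently

$$(x,f)\le(y,f)\qquad(f\in F). \tag{4.1}$$

After subtracting $\bar g$, we may assume that $g$, $x$ and $y$ have mean zero. By Lemma 2.1(b), it suffices to prove

$$\|(\eta x)_+\|_{(t)}\lesssim\|(\eta y)_+\|_{(t)}\qquad(\eta=\pm1,\ t>0). \tag{4.2}$$

Note that $\|(\eta y)_+\|_1=\|y\|_1/2$.

If $k<r(6r+1)$, all the weights are comparable. Then $\|x\|_2\le\|y\|_2$ gives $W\|x\|_\infty\lesssim\|y\|_1$, and (4.2) follows from (2.1). Otherwise cut $\Omega$ into nearly equal consecutive blocks $I_0,\dots,I_{6r}$, each with at least $r$ elements. Let $m$ be the first index of $I_{3r}$.

*Step 1: the two ends.* Let $p$ be the polynomial of degree less than $r$ that agrees with $x$ at $m,\dots,m+r-1$. Let $P$ be its maximum modulus on the design. Define

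$$f_j=\frac{h_j}{h_j(k)}\quad(j\ge m),\qquad f_j=\frac{h_j-\pi_j}{|\pi_j(1)|}\quad(j<m).$$

Call these the right and left families. Then

$$x=p+\sum_j\gamma_jf_j,\qquad\gamma_j\ge0,$$

and $f_j\in F$ whenever $\gamma_j>0$. The right family is nonnegative and is supported in $[m+r,k]$. The left family has sign $(-1)^r$ and is supported in $[1,m-1]$.

Let $\tau_j$ be the weight of the support of $f_j$. We have $|f_j|\le1$. On the outer half of its support, $|f_j|\ge\kappa^{1-r}$, since each of its $r-1$ normalized factors is at least $1/\kappa$ there. Within one family, $|f_j|$ increases pointwise with the support. Therefore, within one family,

$$(f_j,f_{j'})\gtrsim\min(\tau_j,\tau_{j'}).$$

Fix a family, with sign $\eta$, and put $\omega(t)=\sum\gamma_j\min(t,\tau_j)$, summed over that family. If $\gamma_j>0$, then (4.1) gives

$$\omega(\tau_j)\lesssim(x-p,f_j)\le(y-p,f_j)\le\|(\eta y)_+\|_{(\tau_j)}+\tau_jP .$$

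The function $\omega$ vanishes at 0, is linear between these points $\tau_j$, and is constant after the last of them. By concavity,

$$\omega(t)\lesssim\|(\eta y)_+\|_{(t)}+\min(t,W)P\qquad(t>0). \tag{4.3}$$

Now $(\eta x)_+$ is at most $|p|$ plus the terms $\gamma_j|f_j|$ of sign $\eta$, and $\|f_j\|_{(t)}\le\min(t,\tau_j)$. In view of (4.3) and (2.1), it remains to prove

$$WP\lesssim\|y\|_1. \tag{4.4}$$

*Step 2: the polynomial part.* Suppose that $P>0$ and $\|y\|_1\le\varepsilon WP$. Let

$$x''=\sum_{\tau_j\le\varepsilon W}\gamma_jf_j,\qquad x'=x-x''\in F.$$

Applying (4.3) to both families at $t=\varepsilon W$ gives $\|x''\|_1\lesssim\varepsilon WP$ and $\|x'\|_\infty\lesssim P$. By (4.1),

$$\|x'\|_2^2\le(y,x')-(x'',x')\lesssim\varepsilon WP^2. \tag{4.5}$$

Put $S=\|x'\|_2/\sqrt W$ and $L=s_k-s_1$. For $1\le l\le3r$ choose $i_l\in I_{2l-1}$ with $|x'_{i_l}|\lesssim S$. The corresponding design points are at mutual distances $\gtrsim L$. So the divided differences of $x'$ on the first $r$ of them, and on the last $r$, have modulus $\lesssim SL^{1-r}$.

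Each of these is an average of terms of the nondecreasing sequence $[s_j,\dots,s_{j+r-1}]x'$. It follows that

$$\sum_{i_r\le j<i_{2r+1}}(Dx')_j\lesssim SL^{1-r}.$$

At the indices $i_{r+1},\dots,i_{2r}$, only these $j$ contribute to

$$x'-p=\sum_{j\ge m}(Dx')_jh_j+\sum_{j<m}(Dx')_j(h_j-\pi_j).$$

Since $|\pi_j|\le L^{r-1}$, we obtain $|p|\lesssim S$ at these $r$ separated points. Lagrange interpolation gives $P\lesssim S$.

With (4.5) this yields $1\lesssim\varepsilon$, which is false for a sufficiently small $\varepsilon=\varepsilon(r,\kappa)$. Hence (4.4) holds. ||

### The generalized regression problem

Let $\Phi$ be a finite convex function on $\mathbb R$ with conjugate $\Theta$. By Fenchel's theorem [Rockafellar (1970), Section 31], the value of (1.2) is minus the infimum of $\sum[\Phi(x_i)-g_ix_i]w_i$ over $K$. One least squares fit therefore brackets the values of all these primal problems.

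**Corollary 4.2:** Under the hypotheses of Theorem 4.1,

$$\sum\Theta\Big(\bar g+\frac{g_i^*-\bar g}{\Lambda}\Big)w_i\le-\inf_{x\in K_r}\sum[\Phi(x_i)-g_ix_i]w_i\le\sum\Theta(g^*_i)w_i .$$

## 5. TWO-SIDED RESTRICTIONS OF ORDER r

For $1\le j\le k-r$ let $\mathcal I_j$ be any nonempty closed interval, possibly unbounded or a single point. Let $Y$ be the set of $y$ such that

$$(g-y,p)=0\ \text{ for all polynomials $p$ of degree less than } r,\qquad(g-y,h_j)\in\mathcal I_j\ \text{ for all } j. \tag{5.1}$$

Equivalently, $g-y=Jz/w$, where $z_j\in\mathcal I_j$ for $1\le j\le k-r$ and $z_j=0$ otherwise. The numbers $z_j=(g-y,h_j)$ are the $r$-fold cumulative sums of $g-y$, taken from the right. The choice $\mathcal I_j=(-\infty,0]$ gives $Y=g-K_r^*$.

**Theorem 5.1:** For each $r$ and $\kappa$ there is a constant $\Lambda'$ such that, on every $\kappa$-doubling design, every set (5.1) has a $\Lambda'$-universal point.

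The proof needs three lemmas. First extend the weights and spacings to $\mathbb Z$ by repeated reflection. The extended sequences are doubling with a constant depending only on $\kappa$. Indeed, a block of length at most $2k$ has at least half its indices in one copy of the original sequence, and a longer block contains a fixed proportion of the full copies met by its double.

For a block $V=[\alpha,\beta]$ with at least $r$ elements, define

$$L=r(s_{\beta+r}-s_\alpha),\qquad|e|_l=\max_{\alpha+l\le j\le\beta}|e^{(l)}_j|,\qquad\|e\|_V=\max_{0\le l<r}L^{\,l+1-r}|e|_l .$$

**Lemma 5.2:** For every sequence $z$ there is a polynomial sequence $Q$ such that $Q_j$ lies between $0$ and $z_j$ for all $j\in V$, and

$$\|z-Q\|_V\le(r+1)M,\qquad\text{where } M=\sum_{i\in V}|(Jz)_i| .$$

**Proof:** We begin with Rolle's argument. If a sequence alternates weakly in sign at $n$ indices, its difference quotient in (2.2) alternates weakly at $n-1$ indices. Zeros alternate with either initial sign. Thus, if $e$ has $n\le r$ zeros in $V$, each $e^{(l)}$ with $l<n$ takes both a nonnegative and a nonpositive value on $[\alpha+l,\beta]$. Also, the oscillation of $e^{(l)}$ there is at most $L|e|_{l+1}$ for $l<r-1$. Consequently:

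(i) If $e$ has $r-1$ zeros in $V$, then $\|e\|_V=|e|_{r-1}$.

(ii) If $e$ has $r$ zeros in $V$, then $e^{(r-1)}$ changes sign weakly, and $\|e\|_V$ is at most its oscillation.

For a polynomial sequence, $e^{(r-1)}$ is constant. Hence a nonzero polynomial sequence has at most $r-1$ zeros in $V$, and interpolation at any $r$ indices is uniquely solvable.

Fix a basis of the polynomial sequences. Choose $j_1,\dots,j_r\in V$ to maximize the modulus of the interpolation determinant divided by $\prod_a(|z_{j_a}|+\varepsilon)$. Let $\ell_a$ be the corresponding Lagrange sequences. Cramer's rule gives $(|z_{j_a}|+\varepsilon)|\ell_a(j)|\le|z_j|+\varepsilon$. Letting $\varepsilon\to0$ through values with the same nodes, we obtain

$$|z_{j_a}|\,|\ell_a(j)|\le|z_j|\qquad(j\in V). \tag{5.2}$$

Put $R=\sum_az_{j_a}\ell_a$ and $e=z-R$. By (ii), $\|e\|_V\le M$.

If $j\in V$ is not a node, then $\ell_a(j)\ne0$, and $e-(e_j/\ell_a(j))\ell_a$ has $r$ zeros. Its difference of order $r-1$ therefore changes sign weakly. By (i), the constant $\ell_a^{(r-1)}$ has modulus $\|\ell_a\|_V$. Hence

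$$|e_j|\,\|\ell_a\|_V\le M|\ell_a(j)| .$$

This is trivially true at the nodes as well. Multiply by $|z_{j_a}|$, use (5.2), and sum over $a$ to get

$$|z_j-R_j|\,\|R\|_V\le rM|z_j|\qquad(j\in V).$$

If $\|R\|_V\le rM$, take $Q=0$. Otherwise put $\theta=rM/\|R\|_V<1$ and $Q=(1-\theta)R$. Then $|z_j-R_j|\le\theta|z_j|$, so $Q_j$ lies between $0$ and $z_j$. Finally $\|z-Q\|_V\le M+\theta\|R\|_V=(r+1)M$. ||

For a block $T$, write $\sigma(T)=\sum_{i\in T}(s_{i+1}-s_i)$. Let $n_0=r^2(2r+1)$.

**Lemma 5.3:** Let $|T|\ge n_0$, and let $P$ be a polynomial sequence with

$$|P^{(l)}_j|\le M\sigma(T)^{r-1-l}\qquad(j\in T,\ 0\le l<r).$$

Then there is a sequence $U$, lying between $0$ and $P$ at every index, with the following properties. It vanishes to the left of $T$. It equals $P$ on the last $r$ indices of $T$ and beyond. It satisfies $|(JU)_i|\lesssim Mw_i/w(T)$ for all $i$.

**Proof:** We may assume that $P\ne0$. Let $p$ be the polynomial with coefficient sequence $P$, and $b$ its blossom. By (2.2) and (S2),

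$$P^{(l)}_j=(\partial_1\cdots\partial_l b)(s_{j+1},\dots,s_{j+r-1-l}).$$

Descending induction on $l$ shows that $|b|\lesssim M\sigma(T)^{r-1}$ when all its arguments lie in the interval spanned by the design points of $T$.

Cut $T$ into $r$ nearly equal blocks. The closed discs having their spanned intervals as diameters are disjoint, so one of them contains no zero of $p$. Call the corresponding block $T'$. By (S4), $b$ has constant sign when its arguments lie in the interval spanned by $T'$. Say this sign is positive.

Cut $T'$ into nearly equal blocks $I_0,\dots,I_{2r}$, each with at least $r$ elements. Choose $i_l\in I_{2l-1}$ for $1\le l\le r$. Delete all knots between $s_{i_1}$ and $s_{i_r}$ except the chosen ones, and expand $p$ in the resulting coarse B-splines. Let $u$ be the sum of the terms whose first knot is at least $s_{i_1}$. Then $u=0$ to the left of $s_{i_1}$, and $u=p$ to the right of $s_{i_r}$. Write $u=\sum U_jN_j$.

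By (S2), $U_j=0$ for $j<i_1$, and $U_j=P_j$ for $j>i_r-r$. For each remaining $j$, the support of $N_j$ lies in $[s_{i_1},s_{i_r}]$. Every coarse B-spline overlapping the interior of this interval has its interior knots in the interval spanned by $T'$. Its coefficient in $p$ is therefore positive. Applying (S3) to $u$ and to $p-u$ gives $0\le U_j\le P_j$.

By (S1), $JU$ is supported on the chosen indices, and

$$p(t)=-\sum_{l=1}^r(JU)_{i_l}(s_{i_l}-t)^{r-1}.$$

Take blossoms and evaluate at the $r-1$ points $s_{i_{l'}}$, $l'\ne l$. These points are at distance $\gtrsim\sigma(T)$ from $s_{i_l}$, so $|(JU)_{i_l}|\lesssim M$.

Finally, choose the $i_l$ independently at random, with probabilities $w_i/w(I_{2l-1})$, and average $U$. All the pointwise conditions are preserved. Since $w(I_{2l-1})\asymp w(T)$, the stated bound on $JU$ follows. ||

**Lemma 5.4:** Let $z$ and $a$ be finitely supported, and let $Jz/w=a+b$ with $\|b\|_\infty\le1$. There is a sequence $H$, lying between $0$ and $z$ at every index, such that $|JH|\lesssim w$ everywhere and $JH=Jz$ outside a set of weight $\lesssim\|a\|_1$.

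**Proof:** Let $E$ be the union of all blocks $I$ with $\sum_I|a_i|w_i>w(I)$. This set is finite. A minimal subcover has overlap at most two, so $w(E)\le2\|a\|_1$.

Let $d(i)$ be the distance from $i$ to $\mathbb Z\setminus E$. A block not contained in $E$ satisfies $\sum_I|(Jz)_i|\le2w(I)$. By doubling,

$$\sum_{i\in I}|(Jz)_i|\lesssim w(I)\qquad\text{for every block $I$ with }\min_Id\lesssim|I|. \tag{5.3}$$

Put $H=z$ outside $E$. Consider a maximal block of $E$, and let $n<n'$ be the two indices adjacent to it. Cut $[n,n')$ at the points $n+2^\mu$ and $n'-2^\mu$, for the integers $\mu\ge0$ with $2^\mu\le(n'-n)/3$. This gives consecutive cells $T_1,\dots,T_m$, closed on the left and open on the right. They satisfy

$$|T_\nu|\asymp1+d(j)\qquad(j\in T_\nu).$$

The two end cells have at most two elements each. On them put $H=z$.

For $1\le\nu<m$, apply Lemma 5.2 to $T_\nu\cup T_{\nu+1}$, enlarged by $r$ indices on each side. By (5.3), it provides a polynomial sequence $Q^\nu$, between $0$ and $z$ on these two cells, with

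$$|(z-Q^\nu)^{(l)}_j|\lesssim\sigma(T_\nu)^{r-1-l}w(T_\nu)\qquad(j\in T_\nu\cup T_{\nu+1},\ 0\le l<r). \tag{5.4}$$

Now let $1<\nu<m$. If $|T_\nu|<n_0$, put $H=Q^\nu$ on $T_\nu$. Otherwise apply Lemma 5.3 to $P=Q^\nu-Q^{\nu-1}$, for which (5.4) allows $M\lesssim w(T_\nu)$. Call the resulting sequence $U^\nu$, and put $H=Q^{\nu-1}+U^\nu$ on $T_\nu$.

In both cases $H$ lies between $Q^{\nu-1}$ and $Q^\nu$ on $T_\nu$. It therefore lies between $0$ and $z$, and

$$|H_j-z_j|\lesssim\sigma(T_\nu)^{r-1}w(T_\nu)\qquad(j\in T_\nu). \tag{5.5}$$

The value $(JH)_i$ depends only on $H_{i-r},\dots,H_i$. Choose $n_1=n_1(r)$ so large that, when $d(i)>n_1$, the cell containing $i$ and its left neighbour both have at least $n_0$ elements. There are two cases.

*Case 1: $d(i)>n_1$.* If $i\in T_\nu$, then $H=Q^{\nu-1}+U^\nu$ on all of $[i-r,i]$. Hence $|(JH)_i|=|(JU^\nu)_i|\lesssim w_i$.

*Case 2: $d(i)\le n_1$.* By (5.3), $|(Jz)_i|\lesssim w_i$. Every cell meeting $[i-r,i]$ has bounded cardinality, so (5.5) gives

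$$|H_j-z_j|\lesssim(s_{i+1}-s_i)^{r-1}w_i\qquad(i-r\le j\le i).$$

All the denominators in (2.2) used to compute $(J(H-z))_i$ are comparable to $s_{i+1}-s_i$. Again $|(JH)_i|\lesssim w_i$.

Finally, $JH=Jz$ at all indices farther than $r$ from $E$. By doubling, the remaining indices have weight $\lesssim w(E)$. ||

**Proof of Theorem 5.1:** As $g$ varies, the sets (5.1) run through the translates of one closed convex set. By Theorem 3.1, it suffices to verify (3.1) with $c\lesssim1$.

Let $y=g-Jz/w$ and $y'=g-Jz'/w$ be in $Y$. If $y'=0$, take $u=y'$. Otherwise rescale so that $\|y'\|_\infty=1$. Extend $y$ and $y'$ by zero. Apply Lemma 5.4 to $z'-z$, with $a=y$ and $b=-y'$, and put

$$u=y'+JH/w=g-J(z'-H)/w .$$

Each coordinate of $z'-H$ lies between those of $z$ and $z'$. In particular it vanishes outside $[1,k-r]$, and $u\in Y$.

We have $\|u\|_\infty\lesssim1$. Moreover $u=y$ outside a set of weight $\lesssim\|y\|_1$, so $\|u\|_1\lesssim\|y\|_1$. ||

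## 6. APPLICATIONS AND EXAMPLES

### The taut string of order r

Take $\mathcal I_j=[-\gamma_j,\gamma_j]$. The point of least 2-norm in (5.1) is then the trend filtering estimate, which minimizes $\frac12\|g-x\|_2^2+\sum\gamma_j|(Dx)_j|$. For $r=1$ it is the slope of the taut string.

For every $r$, on a doubling design, Theorem 5.1 provides a point of the same set whose $p$-norm is within a factor $\Lambda'$ of the minimum for all $1\le p\le\infty$ at once. With unit weights such a point can be found by $k+1$ linear programs. Compute $m(t)=\min_Y\|y\|_{(t)}$ for $t=1,\dots,k$, and then minimize $\lambda$ over $y\in Y$ subject to $\|y\|_{(t)}\le\lambda m(t)$ for these $t$.

### Production planning with adjustment costs

Let $\rho_1,\dots,\rho_{k-1}$ be real production rates in successive periods. Suppose that their total is prescribed, as are the preceding and following rates $\rho_0$ and $\rho_k$. The cumulative production after each period must lie between given bounds, reflecting demand and storage capacity. A change of rate $y_i=\rho_i-\rho_{i-1}$ costs $\Theta(|y_i|)$, where $\Theta$ is convex and nondecreasing.

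If feasible, these restrictions have the form (5.1) with $r=2$, $s_i=i$ and $w_i=1$. Thus one schedule is optimal, up to an absolute dilation of its changes of rate, for every such cost and on a horizon of any length.

### Limits of the results

**Example 6.1** (A constant is needed). Take three equally spaced points, unit weights, $r=2$ and $g=(-1,2,2)$. The feasible points in (1.2) are $(\theta-1,\,2-2\theta,\,\theta+2)$ with $\theta\ge0$. The 1-norm is least only at $\theta=1$. The maximum norm is least only at $\theta=0$.

**Example 6.2** (A condition on the design is needed). Let $r=2$ and $n\ge2$. Take unit weights at the points $i/n$, $|i|\le n$, and at the single further point $\sqrt n$, so that $k=2n+2$.

Let $y$ equal $n^{-1/2}$ at $\sqrt n$, equal $-n^{-1/2}$ at $0$, and vanish elsewhere. Let $y'=\operatorname{sgn}(s)/(n+1)$ on $[-1,1]$, and $y'=0$ at $\sqrt n$. Both vectors have sum 0 and first moment 1. So $y-y'\in K_2^*-K_2^*$, and they belong to a common set $g-K_2^*$.

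Every $u$ in that set satisfies $1=\sum s_iu_i\le\|u\|_1+\sqrt n\,\|u\|_\infty$. Thus (3.1) forces $c\ge\sqrt n/3$. The conclusion of Theorem 4.1 implies $\|g^*\|_p\le(2\Lambda-1)\|y\|_p$ for all feasible $y$ and all $p$. Hence the constants of both Theorems 4.1 and 5.1 must be at least of order $\sqrt k$ on this design.

**Example 6.3** (Least squares cannot serve in Theorem 5.1). The mechanism is the instability of projections on graded meshes [cf. Crouzeix and Thomée (1987)]. Let $r=2$, $s_i=i$, $w_i=i^3$ and $k=q^n$. This design is doubling with an absolute constant.

Take $\mathcal I_j=\{0\}$ if $j+1\in\{q,\dots,q^{n-1}\}$, and $\mathcal I_j=\mathbb R$ otherwise. Let $g$ be the indicator of the point 1. Then $g\in Y$ and $\|g\|_1=1$. The point $y^*$ of least 2-norm is the projection of $g$ on the linear splines with nodes $1,q,\dots,q^n$.

Let $G$ be the Gram matrix of the hat functions, and let $\xi_\nu=y^*_{q^\nu}$. Then $G\xi=(1,0,\dots,0)$. Since $G$ is positive definite and tridiagonal with positive adjacent entries, the $\xi_\nu$ alternate in sign. The equations therefore give

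$$|\xi_0|\ge1/G_{00},\qquad|\xi_\nu|\ge\frac{G_{\nu,\nu-1}}{G_{\nu\nu}}|\xi_{\nu-1}| .$$

As $q\to\infty$, uniformly for $1\le\nu<n$, Riemann sums give

$$q^4\,\frac{G_{\nu,\nu-1}}{G_{\nu\nu}}\longrightarrow\frac{\int_0^1u^4(1-u)\,du}{\int_0^1u^3(1-u)^2\,du}=2 .$$

Fix $q$ so large that the left side exceeds $3/2$. Since $y^*$ is linear on $[q^{n-1},q^n]$, its 1-norm is at least a constant times $q^{4n}|\xi_{n-1}|$, and hence at least a constant times $(3/2)^n$. Least squares thus loses an unbounded factor on sets where Theorem 5.1 loses only a constant.
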